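\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Adversarial Concept Removal Writes the Concept into the Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial removal trains an encoder against a probing classifier so that a spurious or sensitive concept disappears from the representation. It is known to be unreliable, but little has been proved about what the training actually returns. We analyze gradient reversal with weight decay, linear heads, and an arbitrary trainable encoder that ends in a linear layer. From every initialization, the probe collapses onto the main classifier. If the main classifier retains a margin, training cannot cycle. If the encoder can also add the concept to the logit, as it always can with one hidden ReLU layer or a skip connection, then it does so until the logit is nearly uncorrelated with the concept label. For homogeneous encoders and vanishing weight decay, the limit is a KKT point of margin maximization under this single constraint. On disentangled data whose two labels agree with probability $\kappa$, the causal effect of the concept on the logit is then exactly $-(2\kappa-1)$ times that of the task, for \emph{every} positive adversarial strength. A linear encoder either returns the mean-projection SVM or loses its margin. The same results show that training the probe on group-balanced data makes the concept's average effect vanish.
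\end{abstract}

\section{Introduction}

A text classifier may rely on a concept that ought to be irrelevant, such as the author's gender or the presence of a negation word. When the concept cannot be edited in the input, a standard remedy is adversarial removal \cite{ganin,xie,elazar}. A probe learns to predict the concept from the representation, and the probe's gradient is reversed before it reaches the encoder.

Elazar and Goldberg \cite{elazar} found that the concept often survives this procedure. Kumar, Tan and Sharma \cite{kumar} found that it can even make a \emph{clean} classifier, one that ignores the concept, start using it. For a linear encoder, and under conditions on the margin points, they proved that some concept-using encoder has a better adversarial objective than the clean one. They proposed that every removal method be checked on a clean classifier, and they named the frozen representation as a limitation of their theory.

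A comparison of two encoders leaves the main question open: \emph{what does adversarial removal return?} One would like to know whether training settles, how much the result depends on the concept, and whether a deeper encoder or a weaker adversary helps. The obstacle is that gradient reversal is simultaneous descent and ascent in a nonconvex game, and such dynamics can cycle.

We answer the question in the favorable setting of \cite{kumar}, with a linearly separable concept and a linear probe, but with a trainable deep encoder and the actual training dynamics. Under the conditions of \S\ref{sec:main}, training either gives up the margin of the main classifier or ends at a classifier for which
\begin{equation}\label{eq:law}
\frac{\text{causal effect of the concept on the logit}}{\text{causal effect of the task on the logit}}=-(2\kappa-1).
\end{equation}
Here $\kappa$ is the frequency with which the two labels agree in the probe's data. At $\kappa=0.9$, the classifier responds to the ``removed'' concept $80\%$ as strongly as to the task. Neither the architecture nor the adversarial strength appears in \eqref{eq:law}.

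The reason is that an accurate clean logit is correlated with the concept, so the probe can exploit it. The encoder defeats the probe by subtracting the concept from the logit. The main loss is exponentially small in the margin and offers almost no resistance. Our contributions are:
\begin{itemize}[leftmargin=*]
\item A convergence theorem for gradient reversal, with a non-asymptotic description of its limit points. Its constants do not depend on the architecture, dimension or sample size, and it assumes no separation between the two learning rates (Theorem~\ref{thm:main}).
\item The implicit bias of adversarial removal for homogeneous networks, and a criterion for when the margin can survive (Theorems~\ref{thm:bias} and~\ref{thm:branch}).
\item The law \eqref{eq:law}, and its consequences for the sanity check of \cite{kumar}, including a sharp threshold in $\kappa$ between the two failure modes (Corollary~\ref{cor:law} and \S\ref{sec:linear}).
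\end{itemize}

\section{Adversarial removal: Background and problem statement}

\para{Data.} There are $n$ examples $(z^i,y_m^i,y_p^i)$, with a main-task label $y_m\in\{\pm1\}$ and a concept label $y_p\in\{\pm1\}$. As in \cite{kumar}, $z=[z_m,z_p]$ is a pretrained representation, and an intervention on the concept changes only $z_p$. We write $\E$ for the average over examples. The probe may weight the same examples differently, and $\E_p$ denotes its weighted average. In ordinary adversarial removal $\E_p=\E$. The predictive correlation is
\[
\kappa=\E_p\,\mathbf 1[y_m=y_p],
\]
and we assume $0<\kappa<1$. We also keep the separability assumption of \cite{kumar}.

\begin{assumption}[Separable concept]\label{ass:sep}
There are a unit vector $e_p$ and $\gamma_p>0$ with $y_p^i\,e_p\cdot z_p^i\ge\gamma_p$ for all $i$.
\end{assumption}

\para{Model.} The encoder is $h(z)=Wg(\xi;z)\in\R^D$, where $g$ is any network with parameters $\xi$. The choice $g=z$ gives the linear encoder of \cite{kumar}. The main logit is $f=u\cdot h$ and the probe's logit is $v\cdot h$. Put $\theta=(\xi,W,u)$ and $\rho=\|\theta\|$, the Euclidean norm of all these parameters. A subscript $i$ means evaluation at $z^i$. We write $\nabla$ for the gradient in $\theta$, and $\nabla_\enc$ for the gradient in $(\xi,W)$.

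\para{Training.} Let $\ell(x)=\log(1+e^{-x})$, $L_m=\E\,\ell(y_mf)$ and $L_p=\E_p\,\ell(y_p\,v\cdot h)$. A \emph{run} is a solution on $[0,\infty)$ of the gradient reversal equations
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla(L_m-\lambda L_p)-\mu\theta,
\qquad
\dot v=-\tau\nabla_vL_p-\mu v .
\end{equation}
Here $\lambda>0$ is the adversarial strength, $\tau>0$ scales the probe's gradient, and $\mu$ is the weight decay. We take $\mu>0$ unless stated otherwise. The usual implementations have $\tau=1$ or $\tau=\lambda$. Equation \eqref{eq:flow} is descent--ascent for a game whose \emph{minimax solutions} are the minimizers of
\begin{equation}\label{eq:game}
\Phi(\theta)=L_m+\frac\mu2\rho^2+\lambda\Big(\log2-\min_v\Big[L_p+\frac{\mu}{2\tau}\|v\|^2\Big]\Big).
\end{equation}

\para{Nonsmooth networks.} Each $g(\cdot;z^i)$ is either $C^1$, or locally Lipschitz and definable in an o-minimal structure. This includes ReLU networks. A \emph{state} consists of $(\theta,v)$ and a choice of Clarke Jacobians $J_i\in\partial_\xi g_i$, from which all gradients are computed. A run is absolutely continuous and satisfies \eqref{eq:flow} for some such choice at almost every time. An \emph{equilibrium} is a state at which the right sides of \eqref{eq:flow} vanish. We use the following chain rule \cite[Theorem 5.8, applied to each coordinate]{davis}: along an absolutely continuous curve, at almost every time, $\dot g_i=J\dot\xi$ for every $J\in\partial_\xi g_i$.

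\begin{definition}[Guarded classifier]
A classifier is \emph{guarded} if $\E_p[y_pf]=0$.
\end{definition}

By convexity, this says that no multiple of $f$ predicts the concept with loss below $\log 2$, as in \cite{leace}. Being guarded is a statement about correlation. Being clean is a statement about interventions.

\section{Gradient reversal inserts the concept or gives up the margin}\label{sec:main}

In \S\ref{sec:collapse} we show that the probe ends up reading only the main logit. In \S\ref{sec:general} we show that training settles and makes this logit guarded. In \S\ref{sec:hom} we identify which guarded classifier is selected, and in \S\ref{sec:law} we compute how much it uses the concept.

\subsection{The probe collapses onto the main classifier}\label{sec:collapse}

\begin{lemma}[Collapse]\label{lem:collapse}
Let $Q=WW^\top-uu^\top+\frac\lambda\tau vv^\top$. Every run satisfies $Q(t)=e^{-2\mu t}Q(0)$. Consequently, for every unit vector $e$ orthogonal to $u(t)$,
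\[
\|W(t)^\top e\|^2+\frac\lambda\tau\,(v(t)\cdot e)^2\le e^{-2\mu t}\|Q(0)\|_{\rm op}.
\]
\end{lemma}

\noindent\textit{Proof Sketch.} This is the balancedness identity for adjacent layers \cite{arora,du,kunin}, with the probe's sign changed by the reversal. Proof in \S\ref{app:collapse}.

\medskip
The changed sign matters. Two cooperating heads can each keep their own direction in the representation, whereas an adversarial head cannot. At a limit point with $u\neq0$, the probe's logit is a multiple of $f$. If $f$ is accurate and the multiple is nonzero, the probe's accuracy is exactly $\kappa$ or $1-\kappa$, whatever $f$ does with the concept.

\subsection{Failure mode for general encoders}\label{sec:general}

Let $q=\min_i y_m^if_i$ be the smallest signed logit, and let $S=\max_i\|\nabla f_i\|$.

\begin{assumption}[Retained margin]\label{ass:margin}
At all sufficiently large times,
\begin{equation}\label{eq:M}
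q\ge q_0+\gamma\rho S .
\end{equation}
\end{assumption}

Thus the main classifier is confident and, to first order, no relative change of size $\gamma$ in its parameters flips a training prediction. Runs that violate the assumption form the other side of our dichotomy. The next quantity measures whether the encoder is able to put the concept into the logit.

\begin{definition}[Writability]
At a state with $S>0$, let
\[
\chi=\frac1S\min_{\pi}\Big\|\sum_i\pi_i\,y_p^i\,\nabla_\enc f_i\Big\|,
\]
where $\pi$ ranges over probability vectors. The concept is \emph{writable} at $\theta$ if $\chi>0$ for every choice of Jacobians.
\end{definition}

Equivalently, $\chi>0$ when some change of the encoder moves each logit $f_i$, to first order, in the direction $y_p^i$.

\begin{theorem}[Outcome of gradient reversal]\label{thm:main}
There are constants $q_0=q_0(\gamma,\kappa,\lambda/\tau)$ and $C=C(\gamma,\kappa,\tau)$ such that the following holds for every encoder, every $\mu>0$, and every run satisfying Assumption~\ref{ass:margin} with $\gamma\in(0,1]$.
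\begin{enumerate}[leftmargin=*]
\item \textbf{Training settles.} The run is bounded. Each of its limit points is, for a suitable choice of Jacobians, an equilibrium satisfying \eqref{eq:M}.
\item \textbf{The logit becomes guarded.} At such an equilibrium with $\chi>0$, put
\[
\varepsilon=\frac{C\,q\,e^{-q}}{\lambda\chi}.
\]
Then
\[
|\E_p[y_pf]|\le\varepsilon\,\E_p|f|
\qquad\text{and}\qquad
\max_i|v\cdot h_i|\le\varepsilon .
\]
Moreover, every linear probe $v'\cdot h$ has loss at least $\log2-\varepsilon$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} By Lemma~\ref{lem:collapse}, the probe has one effective parameter, up to an integrable error. Since $0<\kappa<1$, an accurate logit cannot separate the concept, so the probe's loss is strongly convex near its optimum. A large margin then makes the probe fast relative to the encoder, whatever $\tau$ is. This yields a Lyapunov function \textbf{(1)}. At equilibrium, the reversed gradient is balanced by forces that are exponentially small in $q$. When $\chi>0$, this is possible only if the optimal probe is nearly zero \textbf{(2)}. Proof in \S\ref{app:main}.

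\medskip
Separability of the concept, which looks favorable for removal, is what supplies writability.

\begin{lemma}[Writable architectures]\label{lem:write}
The concept is writable at every $\theta$ with $q>0$ in each of these cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $g=[z,\tilde g(\xi;z)]$ for an arbitrary, possibly empty, network $\tilde g$. Here \eqref{eq:M} gives $\chi\ge\gamma_p\gamma^2\rho^2/q$.
\item $g$ is a deep linear network, or one ReLU or leaky ReLU layer of any width.
\item $g$ is a bias-free, fully connected ReLU network of any depth, and the $z^i$ are linearly independent.
\end{enumerate}
For any network with a fully connected first layer, $\chi>0$ whenever some steering vector, added to the first-layer preactivations, increases every training logit to first order.
\end{lemma}

\subsection{Implicit bias for homogeneous encoders}\label{sec:hom}

Suppose now that $g$ is positively homogeneous in $\xi$ of degree $k-2\ge1$, or has no parameters, in which case $k=2$. Then $f$ is homogeneous of degree $k$. Bias-free ReLU networks are examples. For these networks we use the usual normalized margin, and say that a run \emph{keeps margin} $\gamma>0$ if
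\begin{equation}\label{eq:H}
q\ge\gamma(1+\rho^k)\quad\text{at all sufficiently large times.}
\end{equation}
Fix $\lambda$ and $\tau$. A \emph{limit direction} is a limit of $\theta_j/\|\theta_j\|$, where $\theta_j$ is a limit point of a run with weight decay $\mu_j\to0$, and all these runs keep a common margin $\gamma$. The relevant optimization problem is
\begin{equation}\label{eq:P}
\gamma^*=\max\Big\{\min_iy_m^if_i(\theta)\ :\ \|\theta\|\le1,\ \E_p[y_pf(\theta)]=0\Big\}.
\end{equation}
It does not involve $\lambda$ or $\tau$.

\begin{theorem}[Implicit bias]\label{thm:bias}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item Every limit direction $\bar\theta$ at which the concept is writable is guarded and is a KKT point of \eqref{eq:P}:
\begin{equation}\label{eq:kkt}
\bar\theta=\sum_ia_i\,y_m^i\nabla f_i(\bar\theta)-b\,\E_p[y_p\nabla f(\bar\theta)].
\end{equation}
Here $b\in\R$, $a_i\ge0$, and $a_i=0$ unless $i$ is a margin point.
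\item Suppose instead that $\mu=0$, $D=1$, and the concept is writable wherever $q>0$. Then every run that keeps a margin satisfies $L_p\to\log2$ and $\E_p[y_pf]/\E_p|f|\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

However wide the representation is, the adversary thus imposes one scalar constraint. The second statement shows that weight decay is not the cause of this constraint. The next theorem says when the margin can survive.

\begin{theorem}[The two failure modes]\label{thm:branch}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item \textbf{Insertion.} Suppose $\gamma^*>0$, and fix $\epsilon>0$. For all small $\mu$, the direction of every minimax solution lies within $\epsilon$ of the maximizers of \eqref{eq:P}. There is also a nonempty open set of initializations whose runs keep margin $\gamma^*/2$, and whose directions stay within $\epsilon$ of these maximizers forever. Writability is not needed.
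\item \textbf{Loss of margin.} Suppose $\gamma^*=0$ and the concept is writable wherever $q>0$. For every $\gamma>0$ and all small $\mu$, no run keeps margin $\gamma$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} For small $\mu$, a run that keeps a margin acquires large logits, so Theorem~\ref{thm:main} applies. The rescaled probe weight stays bounded and becomes the multiplier $b$. For insertion, we compare with a scaled maximizer of \eqref{eq:P}, and use the Lyapunov function to trap nearby runs. Proofs of both theorems are in \S\ref{app:hom}.

\subsection{Implications: The exact effect of the concept on the classifier}\label{sec:law}

An accurate classifier has $y_pf=|f|$ on the group $y_m=y_p$, and $y_pf=-|f|$ on the group $y_m\ne y_p$. If it is guarded, then on any dataset
\begin{equation}\label{eq:ratio}
\frac{\E_p[\,|f|\mid y_m\ne y_p]}{\E_p[\,|f|\mid y_m=y_p]}=\frac{\kappa}{1-\kappa}.
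\end{equation}
This becomes a causal statement when the two blocks of features are dependent only through their labels.

\begin{assumption}[Dependence through labels]\label{ass:fact}
Under $\E_p$, both labels are balanced. Given $(y_m,y_p)=(s,s')$, the blocks $z_m$ and $z_p$ are independent, the law of $z_m$ depends only on $s$, and the law of $z_p$ depends only on $s'$.
\end{assumption}

Let $M(s,s')$ be the mean of $f$ on the group $(s,s')$. The average effects of switching one label, while holding the other block fixed, are
\[
\eff_p=\tfrac12\sum_{s}\big[M(s,1)-M(s,-1)\big],
\qquad
\eff_m=\tfrac12\sum_{s'}\big[M(1,s')-M(-1,s')\big].
\]
A clean classifier has $\eff_p=0$.

\begin{corollary}[Size of the inserted concept]\label{cor:law}
Under Assumption~\ref{ass:fact}, the equilibria of Theorem~\ref{thm:main} satisfy
\[
\Big|\frac{\eff_p}{\eff_m}+(2\kappa-1)\Big|\le2\varepsilon .
\]
In the limits described by Theorem~\ref{thm:bias} and Theorem~\ref{thm:branch}(1), the ratio equals $-(2\kappa-1)$.
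\end{corollary}

\begin{proof}
The group $(s,s')$ has weight $(1+(2\kappa-1)ss')/4$. Hence
\[
2\,\E_p[y_pf]=\eff_p+(2\kappa-1)\eff_m.
\]
Each weight is at most $1/2$, so an accurate classifier has $\eff_m=\frac12\sum_{s,s'}|M(s,s')|\ge\E_p|f|$. Divide by $\eff_m$.
\end{proof}

Only the correlation in the \emph{probe's} data enters. If its four groups are given equal weight, then $\kappa=1/2$ and the average effect of the concept tends to zero, however correlated the main training data are.

\section{The sanity check for linear encoders}\label{sec:linear}

We return to the model of \cite{kumar}, where $g=z$ and $f=c\cdot z$ with $c=W^\top u$. Let $\delta=\E_p[y_pz]$, which is nonzero by Assumption~\ref{ass:sep}. The \emph{guarded SVM} is
\begin{equation}\label{eq:svm}
\min\|c\|^2\quad\text{subject to}\quad y_m^i\,c\cdot z^i\ge1\ \text{ for all }i,\qquad c\cdot\delta=0 .
\end{equation}
For balanced concept labels, this is the hard-margin SVM trained after mean projection \cite{mp}.

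\begin{corollary}\label{cor:linear}
If \eqref{eq:svm} is feasible, every limit direction gives a positive multiple of its solution. If it is infeasible, then for every $\gamma>0$ and all small $\mu$, no run keeps margin $\gamma$.
\end{corollary}

With one task feature and one concept feature, as in the illustrations of \cite{kumar}, we can follow the run from a pretrained classifier without assuming that it keeps a margin. Equilibria of ordinary training with weight decay satisfy $WW^\top=uu^\top$, so we start from such a point.

\begin{proposition}[Starting from a trained classifier]\label{prop:sanity}
Let $z\in\R^2$, let \eqref{eq:svm} be feasible, and let $e_0$ be a unit vector that separates the main task. There are $R,\gamma,\mu_0>0$ such that, for $\mu<\mu_0$, every run with $W(0)=u(0)e_0^\top$, $\|u(0)\|\ge R$ and $v(0)=0$ keeps margin $\gamma$. The directions of its limiting classifiers therefore tend to that of the guarded SVM as $\mu\to0$.
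\end{proposition}

Both results are proved in \S\ref{app:linear}.

\para{A sharp threshold.} Take balanced labels with $\kappa>1/2$. Let $z_p=y_p$ and $z_m=Ty_m$, where $T>0$ is independent of the labels. Start from the clean classifier $e_0=(1,0)$. The only candidate for a guarded separator is
\[
f\ \propto\ z_m-(2\kappa-1)(\E_pT)\,z_p .
\]
It separates the task exactly when
\[
\kappa<\kappa_c:=\frac12+\frac{\min T}{2\,\E_pT}.
\]
Below $\kappa_c$, adversarial removal turns the clean classifier into this one. At or above $\kappa_c$, no fixed margin survives as $\mu\to0$. Both conclusions hold for every $\lambda>0$.

\para{The inserted concept is hidden.} For $T=1$, the limiting logit is proportional to $\pm(1-\kappa)$ on the majority group and to $\pm\kappa$ on the minority group. These four values determine $y_p$, whereas the initial representation was a function of $y_m$ alone. Yet no linear probe has loss below $\log2$. The accuracy-based spuriousness score of \cite{kumar} is zero as well, since every example is classified correctly. The dependence appears on weaker inputs: whenever $|z_m|<2\kappa-1$, the prediction is $-y_p$.

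\para{When removal succeeds.} If $z_p$ is scalar and the probe's weights satisfy $\E_p[y_pz_m]=0$, then $c\cdot\delta=0$ says that the concept weight is zero. Every limit direction is then exactly the clean max-margin classifier.

\section{Related work}

\para{Theory of adversarial removal.} The closest result is Theorem 3.3 of \cite{kumar}, which compares a clean linear encoder with a small perturbation of it. Other analyses describe optima with unlimited capacity \cite{xie}, solve linear or kernel versions of the game \cite{sadeghi,rlace}, study convergence near local Nash equilibria \cite{acuna}, or expand a surrogate objective locally \cite{landau}. We are not aware of an earlier characterization of the classifier selected by simultaneous gradient reversal with a trainable deep encoder. Post-hoc methods impose guardedness directly \cite{mp,leace,splince}. Corollary~\ref{cor:linear} shows that adversarial training, in the linear case, arrives at one of them.

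\para{Parity and use of the protected attribute.} The constraint in \eqref{eq:P} is essentially the covariance constraint of Zafar et al.\ \cite{zafar}. It is known that parity constraints can induce disparate treatment \cite{lipton}, that networks trained for parity can represent the protected attribute more strongly \cite{lohaus}, and that invariant representations can create new bias \cite{parikh}. The calculation in Corollary~\ref{cor:law} is an elementary instance of this tension. Our contribution is that gradient reversal enforces the constraint in full, at any positive strength.

\para{Implicit bias and descent--ascent.} Margin maximization without an adversary is well understood, both along gradient flow \cite{soudry,lyu} and under vanishing regularization \cite{rosset,wei}. The comparison argument in Theorem~\ref{thm:branch} follows \cite{rosset,wei}. Our Lyapunov function, the minimax objective plus the probe's suboptimality, is of the type used for two-timescale methods \cite{lin,yang}. There the separation of timescales is imposed through step sizes. Here it follows from the collapse of the probe and the margin of the classifier.

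\section{Conclusion}

Against a linear probe, gradient reversal makes the main logit uncorrelated with the concept. When the labels are correlated, it achieves this by making the logit depend on the concept, or else it gives up the margin. Weakening the adversary does not change the limit, but reweighting its data does. The logit ratio in \eqref{eq:ratio} detects this failure in cases where accuracies and linear probes do not.

\para{Limitations.} The results concern continuous-time training on a finite dataset, with linear heads, no intercepts in the heads, and a final linear layer in the encoder. A nonlinear probe can threshold the logit, and we do not determine the outcome in that case. Outside Theorem~\ref{thm:branch} and Proposition~\ref{prop:sanity}, we do not decide which runs keep their margin. For deep networks not covered by Lemma~\ref{lem:write}, writability remains a hypothesis in Theorems~\ref{thm:main}(2), \ref{thm:bias} and~\ref{thm:branch}(2). A balanced probe is shown to cancel the average effect of the concept, which is weaker than invariance on every input. We report no experiments.

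\appendix

\section{Collapse of the Probe: Setup and Proof}\label{app:collapse}

\subsection{Proof of Lemma~\ref{lem:collapse}}

Statements about time derivatives hold almost everywhere. Let $\sigma(x)=1/(1+e^{-x})$, and put
\[
q_i=y_m^if_i,\qquad \omega_i=\sigma(-q_i),\qquad \omega_i'=\sigma(-y_p^i\,v\cdot h_i).
\]
With $G_m=\E[\omega y_mg]$ and $G_p=\E_p[\omega'y_pg]$, equation \eqref{eq:flow} reads
\begin{equation}\label{eq:explicit}
\begin{aligned}
\dot W&=uG_m^\top-\lambda vG_p^\top-\mu W,\qquad
\dot u=WG_m-\mu u,\qquad
\dot v=\tau WG_p-\mu v,\\
\dot\xi&=\E[\omega y_mJ^\top]W^\top u-\lambda\,\E_p[\omega'y_pJ^\top]W^\top v-\mu\xi .
\end{aligned}
\end{equation}
The first line gives
\[
(\dot W+\mu W)W^\top=u(\dot u+\mu u)^\top-\tfrac\lambda\tau\,v(\dot v+\mu v)^\top .
\]
Adding the transpose yields $\dot Q=-2\mu Q$. For $e\perp u$ we have $e^\top Qe=\|W^\top e\|^2+\frac\lambda\tau(v\cdot e)^2$, which proves the lemma. \qed

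\subsection{Reduced coordinates}

When $u\ne0$, define
\[
\alpha=\|u\|,\quad \hat u=u/\alpha,\quad w=W^\top\hat u,\quad \beta=v\cdot\hat u,\quad
\zeta_i=w\cdot g_i,\quad x_i=y_p^i\zeta_i .
\]
Then $f_i=\alpha\zeta_i$. Let $\nabla\zeta_i=(J_i^\top w,g_i)$ be the gradient in $(\xi,w)$. Since $\nabla_\enc f_i=\alpha(J_i^\top w,\hat ug_i^\top)$, for all real coefficients $\pi_i$,
\begin{equation}\label{eq:iso}
\Big\|\sum_i\pi_i\nabla_\enc f_i\Big\|=\alpha\Big\|\sum_i\pi_i\nabla\zeta_i\Big\| .
\end{equation}
Equation \eqref{eq:explicit} also gives
\begin{equation}\label{eq:alpha}
\alpha\dot\alpha=\E[q_i\sigma(-q_i)]-\mu\alpha^2\le1-\mu\alpha^2 .
\end{equation}
Put $\vartheta=(\xi,w,\alpha)$ and
\[
A(\vartheta,\beta)=\E_p\,\ell(\beta x)+\frac{\mu\beta^2}{2\tau},
\qquad
F(\vartheta,\beta)=\E\,\ell(y_m\alpha\zeta)+\frac\mu2\|\vartheta\|^2-\lambda A .
\]

\begin{lemma}\label{lem:reduced}
Along a run with $u\neq0$,
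\[
\dot\vartheta=-\nabla_\vartheta F+O(\|Q\|_{\rm op}),\qquad
\dot\beta=-\tau\partial_\beta A+O(\|Q\|_{\rm op}),\qquad
\dot{\hat u}=O(\|Q\|_{\rm op}^{1/2}).
\]
The constants are uniform on compact sets of states with $u\ne0$. The errors vanish if $D=1$.
\end{lemma}

\begin{proof}
Let $\Pi=I-\hat u\hat u^\top$. The formula for $e^\top Qe$ gives $\|\Pi W\|_{\rm op}^2\le\|Q\|_{\rm op}$ and $\|\Pi v\|^2\le\frac\tau\lambda\|Q\|_{\rm op}$. From \eqref{eq:explicit} we get $\dot{\hat u}=\Pi WG_m/\alpha$, and hence
\begin{align*}
\dot w&=\alpha G_m-\lambda\beta G_p-\mu w+(\Pi W)^\top(\Pi W)G_m/\alpha,\\
\dot\beta&=\tau w\cdot G_p-\mu\beta+(\Pi v)^\top(\Pi W)G_m/\alpha .
\end{align*}
In $G_p$ and in $\dot\xi$, the probe enters only through $W^\top v=\beta w+(\Pi W)^\top\Pi v$. Deleting the products of two projected factors leaves exactly $-\nabla_\vartheta F$ and $-\tau\partial_\beta A$. Each deleted product is $O(\|Q\|_{\rm op})$. If $D=1$, then $\Pi=0$.
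\end{proof}

\section{General Encoders: Proof of Theorem~\ref{thm:main} and Lemma~\ref{lem:write}}\label{app:main}

Fix the constants
\begin{gather*}
c_1=\tfrac14\gamma\min(\kappa,1-\kappa),\qquad
K=\gamma^{-1}\log(1/c_1),\qquad
c_2=\gamma^2\ell''(K),\\
\nu=\sqrt{\tau/(4\lambda)},\qquad
\eta=c_1\nu/4,\qquad
q_0=\max\{1,\ K/\eta,\ 2/(c_2\nu)\}.
\end{gather*}
The two lemmas of the next subsection also hold for $\mu=0$.

\subsection{A Lyapunov function}

\begin{lemma}\label{lem:est}
At a state satisfying \eqref{eq:M},
\begin{equation}\label{eq:basic}
\gamma\rho\le\alpha\le\rho,\qquad \alpha S\ge q\ge q_0,\qquad
\gamma S\le|x_i|\le S,\qquad \|\nabla\zeta_i\|\le S/\alpha .
\end{equation}
Moreover, for every real $\beta$,
\begin{align}
\sign(\beta)\,\E_p[x\,\sigma(-\beta x)]&\le-c_1S&&\text{if }|\beta|S\ge K,\label{eq:far}\\
\partial_\beta^2A&\ge c_2S^2&&\text{if }|\beta|S\le K.\label{eq:near}
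\end{align}
\end{lemma}

\begin{proof}
We have $|\zeta_i|\le\|h_i\|=\|\nabla_uf_i\|\le S$. Thus
\[
q_0+\gamma\rho S\le q\le\alpha|\zeta_i|\le\alpha S .
\]
Together with $\alpha\le\rho$ and \eqref{eq:iso}, this gives \eqref{eq:basic}.

The sign of $x_i$ is $y_m^iy_p^i$, so each sign has $\E_p$-weight at least $\min(\kappa,1-\kappa)$. Suppose $\beta S\ge K$. The examples with $x_i<0$ have $\sigma(-\beta x_i)\ge1/2$, and contribute at most $-2c_1S$ to the expectation in \eqref{eq:far}. The others contribute at most $Se^{-\gamma K}=c_1S$. The case $\beta<0$ is symmetric.

Finally, $\partial_\beta^2A\ge\E_p[x^2\ell''(\beta x)]$, and $\ell''$ is even and decreases on $[0,\infty)$. This gives \eqref{eq:near}.
\end{proof}

Since $\partial_\beta A=-\E_p[x\sigma(-\beta x)]+\mu\beta/\tau$, inequality \eqref{eq:far} gives $\sign(\beta)\partial_\beta A\ge c_1S$ for $|\beta|S\ge K$. So $A(\vartheta,\cdot)$ has a unique minimizer $\beta^*$, and $|\beta^*|S\le K$. By the implicit function theorem, the minimum value $A^*$ is a smooth function of $(x_1,\dots,x_n)$ near such a state. Define
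\begin{equation}\label{eq:V}
V=L_m+\frac\mu2\|\vartheta\|^2+\lambda(\log2-A^*)+\lambda(A-A^*).
\end{equation}
All four terms are nonnegative.

\begin{lemma}\label{lem:descent}
On a time interval where \eqref{eq:M} holds,
\begin{align}
\frac{d}{dt}\frac{|\beta|}{\alpha}&\le-\frac{\tau c_1}{\alpha^2}+O(\|Q\|_{\rm op})
&&\text{when }|\beta|\ge\eta\alpha,\label{eq:enter}\\
\dot V&\le-\tfrac12\|\nabla_\vartheta F\|^2-\tfrac12\lambda\tau(\partial_\beta A)^2+O(\|Q\|_{\rm op})
&&\text{when }|\beta|\le\eta\alpha.\label{eq:descent}
\end{align}
The errors are as in Lemma~\ref{lem:reduced}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduced} and \eqref{eq:alpha}, the weight decay cancels in the ratio $\beta/\alpha$:
\[
\frac d{dt}\frac\beta\alpha=\frac\tau\alpha\,\E_p[x\sigma(-\beta x)]-\frac{\beta}{\alpha^3}\,\E[q_i\sigma(-q_i)]+O(\|Q\|_{\rm op}).
\]
The second term points toward zero. If $|\beta|\ge\eta\alpha$, then $|\beta|S\ge\eta q_0\ge K$. Now \eqref{eq:far} and $S\ge1/\alpha$ give \eqref{eq:enter}.

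For \eqref{eq:descent}, let $\Delta=\nabla_\vartheta(A-A^*)$. Its $\alpha$-component is zero, and by the envelope theorem
\[
\Delta=\E_p\Big[\big(\beta\ell'(\beta x)-\beta^*\ell'(\beta^*x)\big)\,y_p\nabla\zeta\Big].
\]
The derivative of $\beta\mapsto\beta\ell'(\beta x)$ is $\ell'(\beta x)+\beta x\,\ell''(\beta x)$, which has absolute value at most $2$. Hence
\[
\|\Delta\|\le2|\beta-\beta^*|\,S/\alpha .
\]
We claim that $\|\Delta\|\le\nu|\partial_\beta A|$.

\emph{Case 1: $|\beta|S\le K$.} By \eqref{eq:near}, $|\partial_\beta A|\ge c_2S^2|\beta-\beta^*|$. So $\|\Delta\|\le2|\partial_\beta A|/(c_2\alpha S)\le\nu|\partial_\beta A|$.

\emph{Case 2: $|\beta|S>K$.} Here $|\beta-\beta^*|\le2|\beta|\le2\eta\alpha$. So $\|\Delta\|\le4\eta S=\nu c_1S\le\nu|\partial_\beta A|$.

Now $V=F+2\lambda(A-A^*)+\lambda\log2$, so $\nabla_\vartheta V=\nabla_\vartheta F+2\lambda\Delta$ and $\partial_\beta V=\lambda\partial_\beta A$. The function $V$ is smooth in $(\vartheta,\beta)$ and the outputs $g_i$, so the chain rule applies. Up to the error of Lemma~\ref{lem:reduced},
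\begin{align*}
\dot V&=-\|\nabla_\vartheta F\|^2-2\lambda\langle\Delta,\nabla_\vartheta F\rangle-\lambda\tau(\partial_\beta A)^2\\
&\le-\tfrac12\|\nabla_\vartheta F\|^2+2\lambda^2\|\Delta\|^2-\lambda\tau(\partial_\beta A)^2 .
\end{align*}
The claim and $2\lambda^2\nu^2=\lambda\tau/2$ finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\para{First claim.} By \eqref{eq:alpha}, $\alpha$ is bounded. Then $\rho\le\alpha/\gamma$ is eventually bounded, and $v$ is bounded because $\frac\lambda\tau\|v\|^2\le\alpha^2+\operatorname{tr}Q$. It follows that $S$ is bounded, so $\alpha\ge q_0/S$ is eventually bounded away from zero. The errors in Lemma~\ref{lem:descent} are therefore $O(e^{-2\mu t})$.

By \eqref{eq:enter}, the run eventually enters the region $|\beta|\le\eta\alpha$ and stays there. Integrating \eqref{eq:descent} and using $V\ge0$ gives
\begin{equation}\label{eq:int}
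\int^\infty\big(\|\nabla_\vartheta F\|^2+(\partial_\beta A)^2\big)\,dt<\infty .
\end{equation}

Suppose $(\theta,v)(t_j)$ converges, with $t_j\to\infty$. By \eqref{eq:int} and Lemma~\ref{lem:reduced}, the variation of $(\vartheta,\beta,\hat u)$ on $[t_j,t_j+1]$ tends to zero. Also $\Pi W\to0$ and $\Pi v\to0$. We can therefore choose $t_j'\in[t_j,t_j+1]$ at which the integrand of \eqref{eq:int} tends to zero, and $(\theta,v)(t_j')$ has the same limit.

Clarke Jacobians are locally bounded and have closed graph, so along a subsequence the states at $t_j'$ converge. The limit state satisfies \eqref{eq:M} and
\[
W=\hat uw^\top,\qquad v=\beta\hat u,\qquad \nabla_\vartheta F=0,\qquad \partial_\beta A=0 .
\]
Substituting in \eqref{eq:explicit} shows that it is an equilibrium.

\para{Second claim.} At this equilibrium, $\mu\alpha^2=\E[q_i\omega_i]$. We have $q_i\ge q\ge\max(1,\gamma\rho S)$, and $se^{-s}$ decreases for $s\ge1$. Hence
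\begin{equation}\label{eq:small}
\mu\alpha^2\le qe^{-q},\qquad S\,\E\omega\le\mu\alpha/\gamma .
\end{equation}
Since $\beta=\beta^*$, we have $|\beta|S\le K$, and so $\omega_i'\ge\sigma(-K)$ for all $i$. Stationarity in $(\xi,w)$ says
\begin{equation}\label{eq:balance}
\lambda\beta\,\E_p[\omega'y_p\nabla\zeta]=\alpha\,\E[\omega y_m\nabla\zeta]-\mu(\xi,w).
\end{equation}
By \eqref{eq:iso} and the definition of $\chi$, the left side has norm at least $\lambda|\beta|\sigma(-K)\chi S/\alpha$. The right side has norm at most $S\,\E\omega+\mu\rho\le2\mu\alpha/\gamma$. Therefore
\begin{equation}\label{eq:beta}
|\beta|S\le\frac{2\mu\alpha^2}{\gamma\,\sigma(-K)\,\lambda\chi}\le\frac{2qe^{-q}}{\gamma\,\sigma(-K)\,\lambda\chi}.
\end{equation}
This bounds the probe's logits, because $|v\cdot h_i|=|\beta\zeta_i|\le|\beta|S$.

Next, $\partial_\beta A=0$ and $|\sigma(-s)-\frac12|\le|s|/4$ give
\[
|\E_px|\le|\beta|S^2/2+2\mu|\beta|/\tau .
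\]
We have $\E_p|x|\ge\gamma S$ and $\mu/S^2=\mu\alpha^2/(\alpha S)^2\le1$. So
\[
\frac{|\E_p[y_pf]|}{\E_p|f|}=\frac{|\E_px|}{\E_p|x|}\le\frac1\gamma\Big(\frac12+\frac2\tau\Big)|\beta|S .
\]

Finally, $h=\zeta\hat u$, so every linear probe has the form $\beta'\zeta$. By \eqref{eq:far}, the best one has $|\beta'|S\le K$. Convexity gives $\ell(s)\ge\log2-s/2$, so its loss is at least
\[
\log2-\frac{K|\E_px|}{2S}\ge\log2-\frac K2\,\frac{|\E_px|}{\E_p|x|}.
\]
All three bounds now follow from \eqref{eq:beta}, with $C$ depending only on $\gamma,\kappa,\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:write}}

Regard $e_p$ as a vector in the space of $z$, with zero $z_m$-part. Let $\pi$ be a probability vector.

In case (a), $\nabla_Wf_i=ug_i^\top$, so
\[
\Big\|\sum_i\pi_iy_p^i\nabla_Wf_i\Big\|\ge\alpha\Big\|\sum_i\pi_iy_p^iz^i\Big\|\ge\alpha\gamma_p .
\]
Thus $\chi\ge\gamma_p\alpha/S$. Under \eqref{eq:M} we have $\alpha\ge\gamma\rho$ and $S\le q/(\gamma\rho)$, which gives the stated bound.

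Now let $W_1$ be a fully connected first layer. Then $\nabla_{W_1}f_i=d_i(z^i)^\top$, where $d_i$ is the gradient of $f_i$ in the preactivations. If a vector $s$ has $s\cdot d_i>0$ for all $i$, then
\[
\Big\langle\sum_i\pi_iy_p^i\nabla_{W_1}f_i,\ se_p^\top\Big\rangle\ge\gamma_p\sum_i\pi_i\,s\cdot d_i>0 .
\]
This proves the last sentence of the lemma.

In a deep linear network all the $d_i$ equal one nonzero vector, which serves as $s$. For one ReLU or leaky ReLU layer, take $s=w$. Then $s\cdot d_i=\alpha\sum_jw_j^2\,p_{ij}$, where $p_{ij}\ge0$ is the slope of unit $j$ on example $i$. Since $f_i\ne0$, some unit has $w_j\ne0$ and nonzero output, and its slope is positive. This proves (b).

In case (c), homogeneity in $W_1$ gives $d_i\cdot W_1z^i=f_i\ne0$, so every $d_i$ is nonzero. Linear independence of the $z^i$ then implies $\sum_i\pi_iy_p^id_i(z^i)^\top\ne0$. \qed

\section{Homogeneous Encoders: Proof of Theorems~\ref{thm:bias} and~\ref{thm:branch}}\label{app:hom}

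\subsection{Setup}

By homogeneity, $\chi$ is invariant under scaling, and there is $B$ with $S\le B\rho^{k-1}$ and $|f_i|\le\alpha S\le B\rho^k$.

\begin{lemma}\label{lem:grow}
For all $\gamma,R>0$ there is $\mu_0>0$ such that, for $0\le\mu<\mu_0$, every run that keeps margin $\gamma$ eventually has $\alpha\ge R$. If $R$ is large, the run satisfies Assumption~\ref{ass:margin} with $\gamma_1=\min(1,\gamma/(2B))$ in place of $\gamma$, and with the corresponding $q_0$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:H} gives $\gamma\rho^k\le\alpha B\rho^{k-1}$, so $\rho\le B\alpha/\gamma$. While $\alpha\le R$, every $q_i$ lies in the fixed interval $[\gamma,B(BR/\gamma)^k]$. For small $\mu$, equation \eqref{eq:alpha} then bounds $\alpha\dot\alpha$ below by a positive constant. So $\alpha$ reaches $R$ and stays at or above it. Afterwards
\[
q\ge\gamma\rho^k\ge\gamma R^k/2+\gamma_1\rho S.\qedhere
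\]
\end{proof}

We also need a lower bound on what the best probe gains. Restrict $v$ to multiples of $u$, use $\ell(s)\le\log2-s/2+s^2/8$, and optimize the multiple. This gives
\begin{equation}\label{eq:gain}
\log2-\min_v\Big[L_p+\frac\mu{2\tau}\|v\|^2\Big]\ \ge\ \log2-A^*\ \ge\ \frac{(\E_p[y_pf])^2}{2\,\E_pf^2+8\mu\alpha^2/\tau}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bias}}

\para{First claim.} Consider the points $\theta_j$ that define $\bar\theta$, and drop the index $j$. By Lemma~\ref{lem:grow} and Theorem~\ref{thm:main}, they belong to equilibria with $\alpha\to\infty$ and $q\to\infty$. Pass to a subsequence along which the Jacobians, rescaled to $\theta/\rho$, converge. Writability at $\bar\theta$ shows that $\chi$ is bounded away from zero. Thus $\varepsilon\to0$. It follows that $\bar\theta$ is guarded and that $\omega_i'\to1/2$ for every $i$. The margin of $\bar\theta$ is at least $\gamma$.

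At equilibrium $v=(\beta/\alpha)u$, so $\nabla(v\cdot h_i)=(\beta/\alpha)\big(\nabla f_i-(0,0,h_i)\big)$. Also $\E_p[\omega'y_ph]=\mu v/\tau$. Dividing the equation $\dot\theta=0$ by $\mu\rho$ gives
\[
\frac\theta\rho=\sum_ia_iy_m^i\nabla f_i(\theta/\rho)-b\,\E_p\big[2\omega'y_p\nabla f(\theta/\rho)\big]+\frac{\lambda\beta}{\tau\alpha\rho}\,(0,0,v),
\]
where
\[
a_i=\frac{\omega_i\rho^{k-2}}{n\mu},\qquad b=\frac{\lambda\beta\rho^{k-2}}{2\alpha\mu}.
\]
The last term has norm at most $\frac\lambda\tau(\beta/\alpha)^2$. It tends to zero because $|\beta|/\alpha\le K/(\alpha S)\le K/q$.

The multipliers are bounded. Indeed, $\mu\alpha^2=\E[q_i\omega_i]\ge\gamma\rho^k\,\E\omega$ gives $\sum_ia_i\le1/\gamma$. The first inequality of \eqref{eq:beta}, together with $S\ge\gamma\rho^k/\alpha$, gives $|b|=O(\alpha^2/(\chi\rho^2))=O(1)$. A further subsequence therefore yields \eqref{eq:kkt}.

If $i$ is not a margin point of $\bar\theta$ and $i'$ is one, then $q_i-q_{i'}\to\infty$. Hence $a_i\le2e^{-(q_i-q_{i'})}a_{i'}\to0$.

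\para{Second claim.} Now the errors in Lemma~\ref{lem:descent} vanish. Lemma~\ref{lem:grow} gives $\alpha\to\infty$ and $q\to\infty$, and then \eqref{eq:alpha} gives $\alpha^2=o(t)$. In particular $\int^\infty\alpha^{-2}\,dt=\infty$. By \eqref{eq:enter}, the run enters the region $|\beta|\le\eta\alpha$ and stays there. From then on $V$ is nonincreasing and \eqref{eq:int} holds.

Choose times $t_j\to\infty$ at which the integrand of \eqref{eq:int} is at most $1/t_j$. Since $S\ge\gamma\rho^{k-1}\to\infty$, inequality \eqref{eq:far} forces $|\beta|S\le K$ at these times, for large $j$. Then \eqref{eq:near} gives $|\beta-\beta^*|S\to0$.

The states with $\|\theta\|=1$ and $q\ge\gamma$ form a compact set once $v$ is ignored, so $\chi$ is bounded away from zero along the run. At $t_j$, equation \eqref{eq:balance} holds with $\mu=0$, up to an error of norm at most $t_j^{-1/2}$. As in the proof of \eqref{eq:beta},
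\[
\lambda\,\sigma(-K)\,\chi\,|\beta|S\le\alpha t_j^{-1/2}+\alpha S\,\E\omega\le o(1)+qe^{-q}/\gamma_1\longrightarrow0 .
\]
So $A$ and $A^*$ tend to $\log2$ along $t_j$, and $V(t_j)\to0$. By monotonicity $V(t)\to0$. Now \eqref{eq:V} gives $A^*\to\log2$ and $L_p=A\to\log2$. All the $|f_i|$ lie between $\gamma\rho^k$ and $B\rho^k$, so \eqref{eq:gain} gives $\E_p[y_pf]/\E_p|f|\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:branch}}

\para{First claim: minimax solutions.} A maximizer of \eqref{eq:P} has norm one and satisfies $W=\hat uw^\top$ and $\|w\|=\alpha$. Otherwise, projecting $W$ or rebalancing $W$ and $u$ would reduce the norm without changing $f$, and scaling up would increase the margin.

Scale such a maximizer to a point $\theta^\circ$ of norm $\rho_*$, where $\gamma^*\rho_*^k=\log(1/\mu)$. At $\theta^\circ$ we have $L_m\le\mu$. Also $\E_p[y_ph]=0$, so the optimal probe is $v=0$. Hence
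\[
\Phi(\theta^\circ)\le\Lambda-\mu,\qquad\text{where }\Lambda=2\mu+\mu\rho_*^2/2=\mu^{1-o(1)} .
\]

Every term of $\Phi$ is nonnegative. So each $\theta$ with $\Phi(\theta)\le\Lambda$ has $\rho^2\le\rho_*^2+4$ and $\ell(q)\le n\Lambda$. The latter gives $q\ge(1-o(1))\log(1/\mu)$, and in particular $\rho\to\infty$. Using \eqref{eq:gain} as well, we obtain, uniformly on this sublevel set,
\begin{equation}\label{eq:nearopt}
q/\rho^k\ge\gamma^*-o(1),\qquad |\E_p[y_pf]|/\rho^k=o(1).
\end{equation}
By compactness of the unit sphere, \eqref{eq:nearopt} puts $\theta/\rho$ within $\epsilon$ of the maximizers for small $\mu$. This applies to every minimizer of $\Phi$.

\para{First claim: runs.} Consider the set $\mathcal K$ of states with
\[
V\le\Lambda,\qquad \|Q\|_{\rm op}\le1,\qquad |\beta|\le2\eta\alpha,
\]
where $\eta$ and $q_0$ are computed from $\gamma_1=\gamma^*/(4B)$. For such a state, the projected point $(\xi,\hat uw^\top,u)$ has the same $f$. Its value of $\Phi$ is $V-\lambda(A-A^*)\le\Lambda$. Its squared norm differs from $\rho^2$ by $\|\Pi W\|_F^2\le D$.

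So \eqref{eq:nearopt} also holds on $\mathcal K$. For small $\mu$, every state in $\mathcal K$ satisfies $q\ge(\gamma^*/2)(1+\rho^k)$, and satisfies \eqref{eq:M} with $\gamma_1$. Fix such a $\mu$. Then $\mathcal K$ is compact and $u\neq0$ on it.

The state $(\theta^\circ,0)$ has $Q=0$, $\beta=0$ and $V\le\Lambda-\mu$. Start a run sufficiently close to it. The norm of $Q$ only decreases. While the run is in $\mathcal K$, inequality \eqref{eq:enter} prevents $|\beta|/\alpha$ from exceeding $\eta$, and \eqref{eq:descent} gives
\[
V(t)\le V(0)+O(\|Q(0)\|_{\rm op}/\mu)\le\Lambda-\mu/2 .
\]
The run therefore never leaves $\mathcal K$.

\para{Second claim.} Suppose runs keep margin $\gamma$ for a sequence $\mu_j\to0$. They are bounded for large $j$, by Lemma~\ref{lem:grow} and Theorem~\ref{thm:main}, so they yield a limit direction. By Theorem~\ref{thm:bias}, it is guarded and has margin at least $\gamma$. This contradicts $\gamma^*=0$. \qed

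\section{Linear Encoders: Proof of Corollary~\ref{cor:linear} and Proposition~\ref{prop:sanity}}\label{app:linear}

\subsection{Proof of Corollary~\ref{cor:linear}}

The concept is writable by Lemma~\ref{lem:write}(a). At a limit direction, the $W$-component of \eqref{eq:kkt} says $W=u(\sum_ia_iy_m^iz^i-b\delta)^\top$. Therefore
\[
c=\|u\|^2\Big(\sum_ia_iy_m^iz^i-b\delta\Big),\qquad c\cdot\delta=0,
\]
with $a_i\ge0$ supported on the margin points. After dividing $c$ by its margin, these are the KKT conditions of \eqref{eq:svm}. That problem is strictly convex, so they determine its solution. If \eqref{eq:svm} is infeasible, then $\gamma^*=0$ and Theorem~\ref{thm:branch}(2) applies. \qed

\subsection{Proof of Proposition~\ref{prop:sanity}}

Here $Q\equiv0$, so the reduced equations are exact. Write $w=r\,e(\phi)$ in polar coordinates, let $e^\perp=de/d\phi$, and put $p=\beta r$. Thus the probe's logit is $p\,e\cdot z$. The identity $Q=0$ gives
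\begin{equation}\label{eq:cone}
\alpha^2=r^2+\frac\lambda\tau\,\frac{p^2}{r^2}.
\end{equation}
Let $G(c)=\E_p[\sigma(-y_p\,c\cdot z)\,y_pz]$. By Assumption~\ref{ass:sep}, $G$ never vanishes.

\para{The best probe.} Let $I$ be the open arc of directions that separate the main task. Its length is at most $\pi$. It contains the initial angle $\phi_0$, and an angle $\phi_*$ with $e(\phi_*)\cdot\delta=0$. Orient the circle so that $e^\perp(\phi_*)\cdot\delta>0$.

For $\phi\in I$, the numbers $y_p^i\,e\cdot z^i$ take both signs. So the function $p\mapsto e\cdot G(pe)$, whose derivative is negative, has a unique zero $p_*(\phi)$. This zero is smooth in $\phi$. Since $G(0)=\delta/2$, it has the sign of $e\cdot\delta$, which is the sign of $\phi-\phi_*$.

Put $P(\phi,p)=e^\perp\cdot G(pe)$. On the curve $p=p_*(\phi)$ we have $P\ne0$, because $G\ne0$ and $e\cdot G=0$. It is positive at $\phi_*$, and hence on the whole curve.

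\para{A trapping region.} Choose $[\phi_-,\phi_+]\subset I$ with $\phi_0$ and $\phi_*$ in its interior. Choose smooth functions $p_-<p_*<p_+$ on this interval with $p_-(\phi_0)<0<p_+(\phi_0)$. Let
\[
\mathcal R=\{(\phi,p):\ \phi_-\le\phi\le\phi_+,\ \ p_-(\phi)\le p\le p_+(\phi)\}.
\]
We take $p_\pm$ so close to $p_*$ at the two endpoints that $pP<0$ on the side $\phi=\phi_-$, and $pP>0$ on the side $\phi=\phi_+$.

Consider the run while $(\phi,p)\in\mathcal R$, $\alpha\ge R$ and $r\ge1$. For large $R$, equation \eqref{eq:cone} gives $\alpha/2\le r\le\alpha$, so $r$ cannot reach $1$. We have $q\ge c_0r^2$ for a constant $c_0>0$, and hence $G_m=O(e^{-c_0r^2})$. For $\mu\le1$, the equations
\[
\dot w=\alpha G_m-\lambda\beta G(pe)-\mu w,\qquad \dot\beta=\tau w\cdot G(pe)-\mu\beta
\]
become
\[
\dot\phi=-\frac{\lambda\,p\,P(\phi,p)}{r^2}+O(e^{-c_0r^2}),
\qquad
\dot p=\tau r^2\,e\cdot G(pe)+O(1),
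\]
with constants independent of $R$ and $\mu$.

For large $R$, the first equation points strictly inward on the sides $\phi=\phi_\pm$. On the curve $p=p_+(\phi)$, the quantity $e\cdot G(pe)$ is negative and bounded away from zero. On $p=p_-(\phi)$ it is positive and bounded away from zero. Since $\dot\phi=O(1)$, the flow points strictly inward on these two curves as well.

Fix such an $R$. When $\alpha=R$, the $q_i$ lie in a fixed compact subset of $(0,\infty)$, so \eqref{eq:alpha} gives $\dot\alpha>0$ for small $\mu$. The run therefore never leaves the region. There $q\ge c_0\alpha^2/4$ and $\rho^2=\alpha^2+r^2\le2\alpha^2$. So the run keeps a margin independent of $\mu$, and Corollary~\ref{cor:linear} completes the proof. \qed

\end{document}
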